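# UNIVERSAL FEEDBACK GAINS AND PERIODIC TRAJECTORIES OF PROXIMAL DIFFERENTIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

When both players of a convex-concave game move toward their proximal responses, the trajectory may circle a saddle point forever. Antipin [1] treated this as a control problem: each player responds to the opponent's state shifted by a feedback. He examined three feedbacks, all with unit gain: by the derivative, by the residual, and a mixed one. For the first he proved convergence for every proximal parameter $\alpha$. For the other two he required a bound on $\alpha$ in terms of a Lipschitz constant.

The simplest example suggests that neither the size nor the type of the feedback matters. Take $L(x,p)=xp$, and let both players use the derivative with gain $\theta$ and the residual with gain $\kappa$. For $\zeta=x+ip$ the closed system is

$$
(1-i\alpha\theta)\dot\zeta=i\alpha(1+i\alpha\kappa)\zeta,\qquad\text{so that}\qquad \frac{d}{dt}|\zeta|=-\frac{\alpha^2(\theta+\kappa)}{1+\alpha^2\theta^2}|\zeta| .
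$$

Any positive amount of either feedback gives convergence, whatever $\alpha$ is.

We ask which gains have this property for all convex-concave functions. Among the gains $\theta,\kappa\ge0$, $\theta+\kappa\le1$, which keep the shifted state feasible, the answer is a triangle with a segment attached:

$$
\theta+2\kappa\ge1\qquad\text{or}\qquad\kappa=0<\theta .
$$

For every other nonzero pair, the control *creates* a periodic trajectory in some smooth, strongly convex-concave problem that converges without control. We also classify the explicit systems in which the players use different gains. In particular, the mixed control of [1] can produce a periodic trajectory, although each of its two halves, used alone, always gives convergence.

The closest recent convergence result is that of Latafat, Tatarenko, and Bemporad [2]. It concerns the iterative residual process with unit gain and $\alpha$ below the reciprocal of the coupling constant, and shows that the regularized gap function [3] decreases. Derivative action in games was studied in [4], and processes related to our one-sided controls appear in [5, 6]. Uncontrolled best-response dynamics converge to the saddle set in compact zero-sum games [7]; periodic orbits for wider classes of games are constructed in [8]. We know of no earlier classification of the gains, or of cycles caused by these feedbacks.

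Several tools are borrowed. We differentiate gap functions by convexity as in [7], and add them to a squared distance as is done for projection networks [9]. The counterexamples use convex-concave interpolation [10] on circular orbits, a device applied to minimization methods in [11].

**Linear Feedbacks.** A *saddle problem* consists of closed convex sets $Q$ and $P$ in Euclidean spaces and a continuous convex-concave function $L(x,p)$ on $\Omega=Q\times P$ that has a saddle point. No differentiability or Lipschitz condition is assumed. For $\alpha>0$ put

$$
\begin{aligned}
X(x;\eta)&=\operatorname{argmin}\{\tfrac12|a-x|^2+\alpha L(a,\eta):a\in Q\},\\
Y(p;\xi)&=\operatorname{argmax}\{-\tfrac12|b-p|^2+\alpha L(\xi,b):b\in P\}.
\end{aligned}
$$

The controlled system of [1] is

$$
\dot x=X(x;p+u_1)-x,\qquad \dot p=Y(p;x+u_2)-p. \tag{1}
$$

Let $\bar x=X(x;p)$ and $\bar p=Y(p;x)$ be the uncontrolled responses. We close (1) by

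$$
u_1=\theta_1\dot p+\kappa_1(\bar p-p),\qquad u_2=\theta_2\dot x+\kappa_2(\bar x-x), \tag{2}
$$

where

$$
\theta_j\ge0,\qquad\kappa_j\ge0,\qquad\lambda_j:=1-\theta_j-\kappa_j\ge0,\qquad j=1,2. \tag{3}
$$

Write $z=x+\dot x$ and $y=p+\dot p$. Condition (3) makes the shifted states

$$
\xi=x+u_2=\lambda_2x+\theta_2z+\kappa_2\bar x,\qquad \eta=p+u_1=\lambda_1p+\theta_1y+\kappa_1\bar p \tag{4}
$$

convex combinations of feasible points, so $L$ is never needed outside $\Omega$.

A *trajectory* is a locally Lipschitz curve $v=(x,p):[0,\infty)\to\Omega$ that satisfies (1), (2) almost everywhere. We call the control *universal* if, for every saddle problem and every $\alpha>0$, every trajectory converges to a saddle point. The convergence need not be monotone in norm.

If $\theta_1\theta_2=0$, the derivatives can be computed one after the other, and the system is *explicit*. For universal explicit controls a trajectory starts from every point of $\Omega$ (Appendix 2). For implicit systems we do not study solvability; the convergence assertions apply to all trajectories that exist.

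**Controls with Common Gains.** Suppose first that both players use the same law. The derivative and residual controls of [1] correspond to $(\theta,\kappa)=(1,0)$ and $(0,1)$.

**Theorem 1.** *Let the gains $\theta_1=\theta_2=\theta$ and $\kappa_1=\kappa_2=\kappa$ satisfy* (3). *The control* (2) *is universal if and only if $\theta+2\kappa\ge1$ or $\kappa=0<\theta$.*

The proof is completed in Appendix 4. The first condition says that in (4) the uncontrolled response weighs at least as much as the current state. Thus an arbitrarily weak derivative control is universal, whereas a pure residual control needs gain at least $1/2$. The universal set is not convex. For example, the control $(1/2,0)$ is universal, loses this property when a residual gain $0<\kappa<1/4$ is added, and regains it at $\kappa=1/4$.

This threshold cannot be detected on matrix games or quadratic problems.

**Theorem 2.** *Consider a saddle problem with $L(x,p)=f(x)+\langle p,Sx\rangle-g(p)$, where $f$ and $g$ are convex and $S$ is a matrix. For common gains satisfying* (3) *and $\theta+\kappa>0$, and for every $\alpha>0$, every trajectory converges to a saddle point.*

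Theorem 2 is proved in Appendix 2.

**Explicit and Mixed Controls.** Now let the gains differ and let the system be explicit. After exchanging the players if necessary, $\theta_1=0$.

**Theorem 3.** *Let the gains satisfy* (3) *and $\theta_1=0$. The control* (2) *is universal if and only if at least one of the following holds:*

(i) *exactly one of the pairs $(\theta_1,\kappa_1)$, $(\theta_2,\kappa_2)$ is zero;*

(ii) *$\theta_2=0$ and $\kappa_1+\kappa_2\ge1$.*

The proof is completed in Appendix 4. The mixed control $u_1=\bar p-p$, $u_2=\dot x$ satisfies neither condition, so a restriction on $\alpha$ is indispensable in [1, Theorem 3]. If its prediction step is deleted, we obtain

$$
\dot x=X(x;p)-x,\qquad\dot p=Y(p;x+\dot x)-p .
$$

This system needs one proximal operation fewer and, by (i), converges for every $\alpha$.

**Periodic Trajectories Produced by Control.** Necessity in Theorems 1 and 3 comes from a stronger assertion.

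**Theorem 4.** *Let $\alpha>0$, and let the gains satisfy* (3) *and one of the conditions*

$$
\kappa_1\kappa_2>0,\qquad\kappa_1+\kappa_2<\lambda_1+\lambda_2; \tag{5}
$$

$$
\theta_1=0,\qquad\kappa_1>0,\qquad\theta_2>0. \tag{6}
$$

*Then there is a strongly convex, strongly concave function $L$ on $\mathbb R^5\times\mathbb R^5$ with Lipschitz gradient for which* (1), (2) *has a nonconstant periodic trajectory. For the same $L$ and $\alpha$, all trajectories of the uncontrolled system converge to the saddle point.*

*Consider also the iterative process obtained by replacing $v,\dot v$ with $v^n,(v^{n+1}-v^n)/\tau$. For every sufficiently small $\tau>0$ it has a nonconvergent solution for some function $L_\tau$ of the same class, whose strong convexity, strong concavity, and gradient Lipschitz bounds do not depend on $\tau$.*

Theorem 4 is proved in Appendices 3 and 4. The functions depend on the gains and on $\alpha$, and we do not claim that the periodic trajectories attract. For implicit controls with $\theta_1\ne\theta_2$ the classification is partial: the pure derivative controls are universal (Lemma 3), and those satisfying (5) are not.

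## Appendix 1

In Appendices 1 and 2 we rescale $L$ and subtract a constant so that $\alpha=1$ and the saddle value is zero. The maps $X$ and $Y$ are continuous, since they solve strongly convex problems whose objectives vary uniformly continuously on compact sets. Put

$$
r=(r_x,r_p)=(\bar x-x,\ \bar p-p),\qquad s=(s_x,s_p)=\dot v-r=(z-\bar x,\ y-\bar p),
$$

$$
A=L(x,\bar p),\qquad B=L(\bar x,p),\qquad W=L(z,y).
$$

The optimality conditions of the four proximal problems state that, for all $a\in Q$ and $b\in P$,

$$
L(a,\eta)\ge L(z,\eta)-\langle\dot x,a-z\rangle,\qquad L(\xi,b)\le L(\xi,y)+\langle\dot p,b-y\rangle, \tag{A1.1}
$$

$$
L(a,p)\ge B-\langle r_x,a-\bar x\rangle,\qquad L(x,b)\le A+\langle r_p,b-\bar p\rangle. \tag{A1.2}
$$

In particular, $r=0$ implies that $v$ is a saddle point. Taking $(a,b)=v$ in (A1.2) gives

$$
\Delta:=A-B-|r|^2\ge0 .
$$

For a saddle point $v^*=(x^*,p^*)$, define the following continuous functions of $v$:

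$$
D=\tfrac12|v-v^*|^2,\qquad M=A-\tfrac12|r_p|^2,\qquad N=-B-\tfrac12|r_x|^2,\qquad V=M+N=\Delta+\tfrac12|r|^2 .
$$

Here $V$ is the regularized gap function.

**Lemma 1.** *Let $c_1,c_2>0$ and $|c_1-c_2|\le1$. If $E=D+c_1M+c_2N$ is nonincreasing along a trajectory for every choice of $v^*$, then the trajectory is bounded. If also $\liminf_{t\to\infty}|r|=0$, it converges to a saddle point.*

*Proof.* By symmetry, let $c=c_2-c_1\in[0,1]$. Taking $a=x^*$ in (A1.2) and using $L(x^*,p)\le0$, we get $2N\ge|\bar x-x^*|^2-|x-x^*|^2$. Hence

$$
2E\ge|p-p^*|^2+(1-c)|x-x^*|^2+c|\bar x-x^*|^2+c_1|r|^2 .
$$

The right side is at least a positive multiple of $|v-v^*|^2$, which proves boundedness. If $\liminf|r|=0$, some limit point of the trajectory is a saddle point. Choose it as $v^*$. Since $E(v^*)=0$, monotonicity gives $E\to0$, and so $v\to v^*$. The lemma is proved.

The functions $M$ and $N$ need not be differentiable. We therefore write $\dot F\le\psi$ to mean that $F(v(t'))-F(v(t))\le\int_t^{t'}\psi$ for all $t<t'$.

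**Lemma 2.** *Along any trajectory, for every $\vartheta\in(0,1]$,*

$$
\dot M\le\frac{L(x+\vartheta\dot x,\bar p)-A}{\vartheta}+\langle r_p,\dot p\rangle,\qquad
\dot N\le\frac{B-L(\bar x,p+\vartheta\dot p)}{\vartheta}+\langle r_x,\dot x\rangle. \tag{A1.3}
$$

*Proof.* The point $x_\vartheta=x+\vartheta\dot x$ lies in $Q$, and

$$
x(t')=e^{(t-t')/\vartheta}x(t)+\int_t^{t'}\vartheta^{-1}e^{(\tau-t')/\vartheta}x_\vartheta(\tau)\,d\tau \tag{A1.4}
$$

is a convex combination. Let $b=\bar p(t')$. Then $M(v)\ge L(x,b)-\frac12|b-p|^2$, with equality at time $t'$. By Jensen's inequality, $M(v(t'))-M(v(t))$ is at most

$$
\int_t^{t'}\Big\{\vartheta^{-1}e^{(\tau-t')/\vartheta}\big[L(x_\vartheta(\tau),b)-L(x(t),b)\big]+\langle b-p(\tau),\dot p(\tau)\rangle\Big\}d\tau .
$$

Sum this estimate over a partition of a fixed time interval. The velocity is bounded there, $\bar p$ is continuous, and $L$ is uniformly continuous on compact sets. As the mesh tends to zero, the integrand therefore tends uniformly to the first right side in (A1.3). The second inequality is symmetric. The lemma is proved.

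We now derive the main inequality. Taking $(a,b)=v^*$ in (A1.1) gives

$$
\dot D\le L(\xi,y)-L(z,\eta)-|\dot v|^2-\Gamma,\qquad\Gamma=L(\xi,p^*)-L(x^*,\eta)\ge0 .
$$

From (4), convexity, concavity, and (A1.2),

$$
\begin{aligned}
L(\xi,y)&\le\lambda_2(A+\langle r_p,s_p\rangle)+\theta_2W+\kappa_2L(\bar x,y),\\
L(z,\eta)&\ge\lambda_1(B-\langle r_x,s_x\rangle)+\theta_1W+\kappa_1L(z,\bar p).
\end{aligned} \tag{A1.5}
$$

Add the inequalities (A1.3) with $\vartheta=1$, weighted by $\kappa_1$ and $\kappa_2$. The values $L(z,\bar p)$ and $L(\bar x,y)$ cancel, leaving

$$
\begin{aligned}
\frac{d}{dt}(D+\kappa_1M+\kappa_2N)\le{}&(\theta_2-\theta_1)W+(\lambda_2-\kappa_1)A-(\lambda_1-\kappa_2)B\\
&+\langle r_x,\lambda_1s_x+\kappa_2\dot x\rangle+\langle r_p,\lambda_2s_p+\kappa_1\dot p\rangle-|\dot v|^2-\Gamma .
\end{aligned} \tag{A1.6}
$$

## Appendix 2

**Lemma 3.** *A control satisfying* (3) *is universal in each of the following cases:*

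(a) $\theta_1=\theta_2=\theta$, $\ \kappa_1\kappa_2>0$, $\ \theta+\kappa_1+\kappa_2\ge1$;

(b) $\kappa_1=\kappa_2=0$, $\ \theta_1+\theta_2>0$.

*Proof.* (a) Put $\gamma=\kappa_1-\lambda_2=\kappa_2-\lambda_1\ge0$. The first line on the right of (A1.6) equals $-\gamma(A-B)\le-\gamma|r|^2$. After this replacement, the terms in the $p$-variables sum to

$$
-\kappa_1|r_p|^2+(\lambda_2+\kappa_1)\langle r_p,\dot p\rangle-|\dot p|^2\le-\Big[\kappa_1-\tfrac14(\lambda_2+\kappa_1)^2\Big]|r_p|^2 .
$$

The bracket is positive, because $\lambda_2+\kappa_1\le2\kappa_1$ and $\lambda_2+\kappa_1<2$. The $x$-variables are treated in the same way. Thus the nonnegative function $D+\kappa_1M+\kappa_2N$ is nonincreasing and $\int_0^\infty|r|^2<\infty$. Lemma 1 applies.

(b) By symmetry, let $\theta_2\ge\theta_1$, so that $\theta_2>0$. From (A1.1) and (A1.5),

$$
L(\xi,\bar p)\le L(\xi,y)-\langle\dot p,s_p\rangle\le\lambda_2A+\theta_2W-\theta_2\langle r_p,s_p\rangle-|s_p|^2 .
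$$

Since $\xi=x+\theta_2\dot x$, Lemma 2 with $\vartheta=\theta_2$ yields the first of the inequalities

$$
\dot M\le W-A+|r_p|^2-\frac{|s_p|^2}{\theta_2},\qquad\dot N\le B-W+|r_x|^2-\frac{|s_x|^2}{\theta_1}. \tag{A2.1}
$$

For $\theta_1>0$ the second is symmetric. For $\theta_1=0$ we have $z=\bar x$ and $s_x=0$. It then follows from Lemma 2 with $\vartheta=1$, where $|s_x|^2/\theta_1$ is read as zero, here and below.

Using $\theta_2-\theta_1=\lambda_1-\lambda_2$, we obtain from (A2.1) and (A1.6)

$$
\dot V\le-\Delta-\frac{|s_x|^2}{\theta_1}-\frac{|s_p|^2}{\theta_2},
$$

$$
\frac{d}{dt}\big(D+(\theta_2-\theta_1)N\big)\le\lambda_2\Delta+\lambda_1\langle r_x,\dot x\rangle+\lambda_2\langle r_p,\dot p\rangle-|\dot v|^2 .
$$

Add these inequalities and substitute $r=\dot v-s$. For $E=D+(\theta_2-\theta_1)N+V$ this gives

$$
\begin{aligned}
\dot E&\le-\Big(\theta_1|\dot x|^2+\lambda_1\langle s_x,\dot x\rangle+\frac{|s_x|^2}{\theta_1}\Big)-\Big(\theta_2|\dot p|^2+\lambda_2\langle s_p,\dot p\rangle+\frac{|s_p|^2}{\theta_2}\Big)\\
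&\le-\tfrac12\big(\theta_1|\dot x|^2+\theta_2|\dot p|^2+|s|^2\big).
\end{aligned}
$$

If $\theta_1>0$, then $r$ is square integrable and Lemma 1 applies.

Let $\theta_1=0$. The trajectory is bounded, $\dot p$ and $r_p$ are square integrable, and $\dot x=r_x$. For fixed $T$, the oscillation of $p$ on $[t,t+T]$ tends to zero as $t\to\infty$. For fixed $b$, the function $-N(\cdot,b)$ is a Moreau envelope, so $\nabla_xN(x,b)=X(x;b)-x$. Uniform continuity of $X$ on compact sets now gives

$$
N(x(t+T),p(t))-N(x(t),p(t))=\int_t^{t+T}|r_x|^2d\tau+o(1)=\int_t^{t+T}|r|^2d\tau+o(1).
$$

The left side is bounded by a constant $C$ independent of $t$ and $T$. Hence $\liminf|r|^2\le C/T$ for every $T$, and Lemma 1 applies again. The lemma is proved.

*Proof of Theorem 2.* Put $\beta=\theta+\kappa$ and $\lambda=1-\beta$. At a fixed time consider

$$
\chi(a,b)=L(z,b)-L(\bar x,b)-L(a,y)+L(a,\bar p).
$$

This function is affine because the coupling is bilinear. At both $(z,y)$ and $(\bar x,\bar p)$ it takes the value $H=L(z,\bar p)-L(\bar x,y)$. By (A1.1) and (A1.2), $\chi(\xi,\eta)\le-\langle\dot v,s\rangle$ and $\chi(x,p)\ge-\langle r,s\rangle$. Therefore

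$$
\beta H=\chi(\xi,\eta)-\lambda\chi(x,p)\le-|s|^2-\beta\langle r,s\rangle .
$$

Lemma 2 gives

$$
\dot V\le H-(A-B)+\langle r,\dot v\rangle\le-\Delta-|s|^2/\beta .
$$

For common gains, (A1.6) implies

$$
\frac{d}{dt}(D+\kappa V)\le(\lambda-\kappa)\Delta-\beta|\dot v|^2+(\kappa-\lambda)\langle\dot v,s\rangle-\kappa|s|^2 .
$$

Since $|\lambda-\kappa|\le1$, addition gives

$$
\frac{d}{dt}\big(D+(1+\kappa)V\big)\le-\tfrac12\big(\beta|\dot v|^2+|s|^2/\beta\big).
$$

Thus $r=\dot v-s$ is square integrable, and Lemma 1 applies. The theorem is proved.

*The uncontrolled system.* If all gains vanish, then $s=0$. Inequalities (A1.6) and (A1.3) become $\dot D\le\Delta-\Gamma$ and $\dot V\le-\Delta$. For a strongly convex, strongly concave $L$, the quantity $\Gamma$ is at least a positive multiple of $|v-v^*|^2$. Hence $\liminf|v-v^*|=0$, and Lemma 1 applied to $D+V$ gives convergence.

*Existence for explicit systems.* An explicit system has the form $\dot v=w(v)-v$ with $w:\Omega\to\Omega$ continuous. Extend $w$ by composing it with the projection onto $\Omega$. Peano's theorem gives a local solution, which stays in $\Omega$ by the representation (A1.4) with $\vartheta=1$. The estimates above hold on any interval of existence. In the cases of Lemma 3 they bound the solution, so it extends to $[0,\infty)$. Every universal explicit control reduces to these cases, as shown at the end of Appendix 4.

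## Appendix 3

We shall prescribe a circular motion and then find a function that generates it. Let $Z=\mathbb C^2\times\mathbb R\cong\mathbb R^5$, with the rotations

$$
R_\varphi(c_1,c_2,t)=(e^{i\varphi}c_1,e^{i\varphi}c_2,t).
$$

For a real affine function $\ell$ on $Z$ and a point $a$, write $\ell[a](\varphi)=\ell(R_\varphi a)$. This is a *sinusoid*, by which we mean a linear combination of $1,\cos\varphi,\sin\varphi$. If $a$ is off the axis of rotation, every sinusoid arises in this way.

Take four nodes $(a_j,b_j)\in Z\times Z$ and affine functions $\ell_j,m_j$. They are intended as tangents at the node to $L(\cdot,b_j)$ and $-L(a_j,\cdot)$, respectively. Put

$$
G_{jk}(\varphi)=\ell_j[a_k](\varphi)+m_k[b_j](-\varphi).
$$

We require that, for all $\varphi$,

$$
G_{jk}(\varphi)<0\quad(j\ne k),\qquad G_{jj}(\varphi)=c_j(\cos\varphi-1),\quad c_j\ge0. \tag{A3.1}
$$

**Lemma 4.** *Suppose that* (A3.1) *holds and that $b_1,b_2,a_3,a_4$ are off the axis. Then there is $\mu>0$ with the following property. Let the nodes be perturbed sufficiently little, and let $g_1,g_2,h_3,h_4$ be sufficiently close to $\nabla\ell_1,\nabla\ell_2,\nabla m_3,\nabla m_4$. Then some $\mu$-strongly convex, $\mu$-strongly concave function $F$ on $Z\times Z$, with $(\mu+1/\mu)$-Lipschitz gradient, satisfies at the perturbed nodes, for all $\varphi$,*

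$$
\begin{aligned}
\nabla_aF(R_\varphi a_j,R_\varphi b_j)&=R_\varphi g_j,\qquad j=1,2,\\
-\nabla_bF(R_\varphi a_j,R_\varphi b_j)&=R_\varphi h_j,\qquad j=3,4.
\end{aligned} \tag{A3.2}
$$

*Proof.* Small changes of $m_1,m_2,\ell_3,\ell_4$ add arbitrary small sinusoids to $G_{11},G_{22},G_{33},G_{44}$, independently of one another. They preserve the strict inequalities. We first use such changes to make all $c_j$ positive. We then perturb the nodes and the gradients of $\ell_1,\ell_2,m_3,m_4$ as required, and restore the diagonal entries in the same way. From now on write $g_j=\nabla\ell_j$ and $h_j=\nabla m_j$ for all $j$.

To leave room for smoothing, pass to the data

$$
g_j'=g_j-\mu a_j,\qquad h_j'=h_j-\mu b_j,\qquad a_j'=a_j-\mu g_j',\qquad b_j'=b_j-\mu h_j',
$$

keeping the values $\ell_j(a_j)=-m_j(b_j)$ at the nodes. The new diagonal entries vanish at $\varphi=0$. Their derivatives there are

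$$
\langle g_j',Ja_j'\rangle-\langle h_j',Jb_j'\rangle=\langle g_j,Ja_j\rangle-\langle h_j,Jb_j\rangle=0,
$$

because the generator $J$ of the rotations is skew-symmetric. They are therefore still multiples of $\cos\varphi-1$. By continuity, the primed data satisfy (A3.1) for one small $\mu$ and all sufficiently small perturbations.

Consider all rotations of the primed data, that is, the nodes $(R_\varphi a_j',R_\varphi b_j')$ with the functions $\ell_j'\circ R_{-\varphi}$ and $m_j'\circ R_{-\varphi}$. Denote this family by $(a_\iota,b_\iota,\ell_\iota,m_\iota)$. By (A3.1),

$$
\ell_\iota(a_{\iota'})+m_{\iota'}(b_\iota)\le0,\qquad\text{with equality for }\iota=\iota'. \tag{A3.3}
$$

These are the convex-concave interpolation conditions [10]. Since our family is infinite, we give the interpolant explicitly. Let $C=\max_j|h_j'|$ and

$$
F_0(a,b)=\sup_\omega\Big\{\sum\omega_\iota\ell_\iota(a)-C\Big|b-\sum\omega_\iota b_\iota\Big|\Big\},
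$$

where $\omega$ runs over finitely supported probability vectors. This function is finite and convex in $a$. It is concave in $b$ because the expression in braces is jointly concave in $(\omega,b)$.

Clearly $F_0(a,b_\iota)\ge\ell_\iota(a)$. Also $F_0(a_\iota,b)\le-m_\iota(b)$, by (A3.3) and the choice of $C$. Both bounds are attained at the node. Hence $(\nabla\ell_\iota,\nabla m_\iota)\in T(a_\iota,b_\iota)$, where $T=(\partial_aF_0,\partial_b(-F_0))$.

Finally, we use a standard fact [12]. For a finite convex-concave $F_0$, the function

$$
F_\mu(a,b)=\min_{a'}\max_{b'}\Big\{F_0(a',b')+\frac{|a-a'|^2-|b-b'|^2}{2\mu}\Big\}
$$

is convex-concave and differentiable, and $(\nabla_aF_\mu,-\nabla_bF_\mu)$ is the Yosida approximation of $T$. This map is $1/\mu$-Lipschitz and takes the value $q$ at $v+\mu q$ whenever $q\in T(v)$. In particular, it equals $(R_\varphi g_j',R_\varphi h_j')$ at $(R_\varphi a_j,R_\varphi b_j)$. Thus $F=F_\mu+\frac\mu2(|a|^2-|b|^2)$ satisfies (A3.2). The lemma is proved.

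## Appendix 4

*Proof of Theorem 4.* Here $x,p,\bar x,\bar p$ denote fixed points of $Z$. In both constructions

$$
x=(1,0,0),\qquad\bar x=(0,1,1),
$$

and $p$ is a positive multiple of $x$. For a frequency $\nu>0$, put $z=(1+i\nu)x$ and $y=(1+i\nu)p$, and define $\xi,\eta$ by (4). The nodes are

$$
(a_1,b_1)=(z,\eta),\quad(a_2,b_2)=(\bar x,p),\quad(a_3,b_3)=(\xi,y),\quad(a_4,b_4)=(x,\bar p).
$$

An affine function $\ell$ is specified by two arbitrary sinusoids $\ell[x]$ and $\ell[\bar x]$, and then

$$
\ell[z]=\ell[x]+\nu\ell[x]',\qquad\ell[\xi]=\lambda_2\ell[x]+\theta_2\ell[z]+\kappa_2\ell[\bar x].
$$

If $\kappa_2>0$, we may prescribe $\ell[\xi]$ instead of $\ell[\bar x]$. The same will hold for $p,y,\bar p,\eta$. The points $\eta,p,\xi,x$ will be off the axis.

It suffices to make Lemma 4 applicable with

$$
g_1=\delta_x^2(x-z),\quad g_2=\delta_x^2(x-\bar x),\quad h_3=\delta_p^2(p-y),\quad h_4=\delta_p^2(p-\bar p) \tag{A4.1}
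$$

for some $\delta_x,\delta_p>0$. Indeed, set $L(a,b)=\alpha^{-1}F(a/\delta_x,b/\delta_p)$. Equations (A3.2) are then exactly the optimality conditions of the four proximal problems along

$$
v(t)=(\delta_xR_{\nu t}x,\ \delta_pR_{\nu t}p). \tag{A4.2}
$$

So (A4.2) is a nonconstant periodic trajectory.

*Construction under condition* (5). Take $p=x$ and $\bar p=\bar x$. Choose $\gamma_j<\lambda_j-\kappa_j$ with $\gamma_1+\gamma_2>0$; then $|\gamma_j|<1$. Choose $\nu$ large and $\varepsilon>0$ small so that

$$
\gamma_j+\kappa_j+\varepsilon<\lambda_j\frac{\nu}{\sqrt{1+\nu^2}},\qquad j=1,2. \tag{A4.3}
$$

The sinusoid

$$
\sigma(\varphi)=-\varepsilon+\frac{\nu\cos\varphi-\sin\varphi}{\sqrt{1+\nu^2}}
$$

satisfies $\sigma<1$ and $\sigma+\nu\sigma'=-\varepsilon-\sqrt{1+\nu^2}\sin\varphi$. Take the constant functions $\ell_1=-\gamma_1$, $m_3=-\gamma_2$, and $\ell_2=m_4=-1$. With $K>0$ to be chosen, define the others by

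$$
\begin{aligned}
\ell_3[x]&=\sigma,&\ell_3[\xi]&=\gamma_2+K(\cos\varphi-1),&\ell_4[x]&=1,&\ell_4[\xi]&=-1,\\
m_1[p]&=\sigma,&m_1[\eta]&=\gamma_1+K(\cos\varphi-1),&m_2[p]&=1,&m_2[\eta]&=-1.
\end{aligned}
$$

Substitution gives

$$
(G_{jk})=\begin{pmatrix}
K(\cos\varphi-1)&-1-\gamma_1&-\gamma_1-\gamma_2&-1-\gamma_1\\
\sigma(-\varphi)-1&0&-1-\gamma_2&-2\\
-2\varepsilon&\psi_2(\varphi)&K(\cos\varphi-1)&\sigma(\varphi)-1\\
\psi_1(-\varphi)&2-2/\kappa_1-2/\kappa_2&-1-\gamma_2&0
\end{pmatrix},
$$

where

$$
\kappa_j\psi_j=\gamma_j+\kappa_j-\lambda_j\sigma-\theta_j(\sigma+\nu\sigma')+K(\cos\varphi-1).
$$

By (A4.3), the part of this expression without $K$ is negative near $\varphi=0$. Hence $\psi_j<0$ everywhere for large $K$, and (A3.1) holds. Since $\ell_1,\ell_2,m_3,m_4$ are constant, Lemma 4 applies to (A4.1) for small $\delta_x$ and $\delta_p$.

*Construction under condition* (6). For small $\rho>0$ put

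$$
\nu=\rho^{-2},\qquad\varepsilon=\kappa_1\rho/4,\qquad p=(\rho^2,0,0),\qquad\bar p=p+\rho(i,1,1).
$$

Then $y-p=(i,0,0)$. Take the constants $\ell_1=0$, $\ell_2=\varepsilon/2$, $m_2=-\varepsilon/2$, and the functions

$$
m_3(b)=-4-\langle y-p,b-y\rangle,\qquad m_4(b)=-\rho/2-\langle\bar p-p,b-\bar p\rangle .
$$

Direct calculation gives

$$
m_3[y](-\varphi)=-3-\cos\varphi+\rho^2\sin\varphi,\qquad m_4[\bar p](-\varphi)=-\sigma_4(\varphi),
$$

where

$$
\sigma_4(\varphi)=\rho/2-\rho^3\sin\varphi+2\rho^2(\cos\varphi-1).
$$

For $b\in\{p,\bar p,\eta\}$ we have $m_3[b]=-3+O(\rho)$ and $m_4[b]=-\rho/2+O(\rho^2)$. Also $m_4[y]=O(\rho)$. All estimates are uniform in $\varphi$, with constants depending only on the gains.

Define sinusoids $\sigma_3$ and $\sigma_1$ of mean zero by

$$
(1-\kappa_2)\sigma_3+\theta_2\nu\sigma_3'=5\cos\varphi-\rho^2\sin\varphi,\qquad
(\sigma_1+\nu\sigma_1')(-\varphi)=-(\sigma_3+\nu\sigma_3')(\varphi).
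$$

On such sinusoids the operator $a+b\,d/d\varphi$ multiplies the amplitude by $\sqrt{a^2+b^2}$. Thus $\sigma_3$ and $\sigma_1$ exist and have equal amplitudes. These amplitudes are $O(\rho^2)$ because $\theta_2>0$. Complete the data by

$$
\ell_3[x]=-1+\sigma_3,\qquad\ell_4[x]=\sigma_4,\qquad\ell_3[\bar x]=\ell_4[\bar x]=-1,
$$

$$
m_1[p]=-\varepsilon+\sigma_1,\qquad m_1[\eta]=K(\cos\varphi-1).
$$

Then $\ell_3[\xi]=-1+5\cos\varphi-\rho^2\sin\varphi$, and

$$
(G_{jk})=\begin{pmatrix}
K(\cos\varphi-1)&-\varepsilon/2&-3+O(\rho)&-\rho/2+O(\rho^2)\\
-\varepsilon/2+O(\rho^2)&0&-3+O(\rho)&(\varepsilon-\rho)/2+O(\rho^2)\\
-1-\varepsilon&-1-\varepsilon/2&4(\cos\varphi-1)&-1+O(\rho)\\
G_{41}&-1-\varepsilon/2&G_{43}&0
\end{pmatrix}.
$$

For the two remaining entries, note that $\ell_4[z]=\sigma_4-\rho\cos\varphi-2\sin\varphi$. Hence $\ell_4[\xi]\le2+O(\rho)$ and $G_{43}\le-1+O(\rho)$. Since $\theta_1=0$,

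$$
G_{41}(\varphi)=\ell_4[z](\varphi)+\frac{\lambda_1}{\kappa_1}\big(\varepsilon-\sigma_1(-\varphi)\big)+\frac{K}{\kappa_1}(\cos\varphi-1).
$$

In particular, $G_{41}(0)=-\rho/2+\lambda_1\rho/4+O(\rho^2)$.

Fix $\rho$ so small that $G_{41}(0)$ and all the other off-diagonal entries are negative. None of these quantities depends on $K$. Then take $K$ so large that $G_{41}<0$ everywhere. Condition (A3.1) holds, and Lemma 4 applies to (A4.1) with $\delta_p=1$ and small $\delta_x$.

In both cases the uncontrolled system converges, by Appendix 2.

For the iterative process, keep $\delta_x$ and $\delta_p$ fixed and replace $i\nu$ by $(e^{i\nu\tau}-1)/\tau$ in the definitions of $z$ and $y$. For small $\tau$ this is a small perturbation of the nodes and of the vectors (A4.1). Lemma 4 supplies a function with the same $\mu$. The values of (A4.2) at $t=n\tau$ then solve the iterative process, and they do not converge when $0<\nu\tau<2\pi$. The theorem is proved.

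*Proof of Theorem 1.* The zero control fails for $L=xp$. If $\kappa=0<\theta$, apply Lemma 3(b). If $\kappa>0$, then Lemma 3(a) applies when $\theta+2\kappa\ge1$. Otherwise condition (5) holds, and Theorem 4 gives a periodic trajectory. The theorem is proved.

*Proof of Theorem 3.* Again the zero control fails. If $\kappa_1=0$, then $u_1=0$ and $z=\bar x$, so $u_2=(\theta_2+\kappa_2)\dot x$. If $\theta_2=\kappa_2=0$, then $y=\bar p$, so $u_1=\kappa_1\dot p$. Thus case (i) reduces to Lemma 3(b).

Suppose that both pairs are nonzero; in particular, $\kappa_1>0$. If $\theta_2>0$, condition (6) holds. If $\theta_2=0$, then $\kappa_2>0$. In that case Lemma 3(a) applies when $\kappa_1+\kappa_2\ge1$, and condition (5) holds otherwise. By Theorem 4, a control satisfying (5) or (6) is not universal. The theorem is proved.

## LITERATURE CITED

1. Antipin A.S., Controlled proximal differential systems for saddle problems, *Differential Equations*, 28, No. 11, pp. 1498–1510 (1992).

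2. Latafat P., Tatarenko T., and Bemporad A., Correcting best responses: Decision-dependent proximal point methods for monotone games, arXiv:2612.21003 (2026).

3. von Heusinger A. and Kanzow C., Optimization reformulations of the generalized Nash equilibrium problem using Nikaido–Isoda-type functions, *Comput. Optim. Appl.*, 43, pp. 353–377 (2009).

4. Shamma J.S. and Arslan G., Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria, *IEEE Trans. Automat. Control*, 50, pp. 312–327 (2005).

5. Goldsztajn D. and Paganini F., Proximal regularization for the saddle point gradient dynamics, *IEEE Trans. Automat. Control*, 66 (2021).

6. Chang X. and Yang J., A golden ratio primal–dual algorithm for structured convex optimization, *J. Sci. Comput.*, 87 (2021).

7. Hofbauer J. and Sorin S., Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B*, 6, pp. 215–224 (2006).

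8. Ghosh A., Continuous best-response dynamics in concave games, arXiv:2612.39751 (2026).

9. Gao X.-B., A novel neural network for nonlinear convex programming, *IEEE Trans. Neural Networks*, 15, pp. 613–621 (2004).

10. Krivchenko V., Gasnikov A., and Kovalev D., Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem, arXiv:2608.11412.

11. Goujaud B., Taylor A., and Dieuleveut A., Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

12. Attouch H., Azé D., and Wets R.J.-B., On continuity properties of the partial Legendre–Fenchel transform: convergence of sequences of augmented Lagrangian functions, Moreau–Yosida approximates and subdifferential operators, in: *Fermat Days 85: Mathematics for Optimization*, Amsterdam (1986), pp. 1–42.
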